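# Effective resistance determines the consensus gain for continuous-time generalized Nash equilibrium seeking over networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed primal-dual controller of Bianchi and Grammatico for strongly monotone generalized games, played by single- or double-integrator agents under partial-decision information. It is known to converge when the consensus gain exceeds a threshold inversely proportional to the algebraic connectivity of the network. Under the same assumptions, we prove convergence above a strictly smaller threshold, governed by the largest effective resistance. The ratio of the two thresholds can be of the order of the number of agents. For condition numbers above an absolute constant, the new threshold is optimal within a factor of 32 on every graph. On planar tori it is asymptotically exact.

## I. Introduction

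Generalized Nash equilibrium (GNE) problems describe self-interested agents whose costs and feasible sets are coupled, as in energy markets or mobile sensor networks. Without a coordinator, each agent has to estimate the actions of its competitors through a consensus protocol, and the gain of this protocol decides whether the closed loop is stable. High gains demand bandwidth and actuation effort, so it matters how much gain a given network really needs.

*Literature review:* Gadjov and Pavel [1] analyzed continuous-time gradient play with consensus on the estimates. Pavel [2] treated shared constraints in discrete time, by means of a restricted strong monotonicity property. Building on it, Bianchi and Grammatico [3, Th. 1] proved that the continuous-time primal-dual dynamics converge to a variational GNE (v-GNE) if the gain $c$ satisfies

$$c>\underline c:=\frac{(\theta_0+\theta)^2+4\mu\theta}{4\mu\,\lambda_2(L)}.\tag{1}$$

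Here $\mu$ and $\theta_0$ are the strong monotonicity and Lipschitz constants of the game mapping, $\theta\le\theta_0$ is a Lipschitz constant of its blocks, and $\lambda_2(L)$ is the algebraic connectivity. The extension to nonlinear constraints in [4, Th. 2] has the same threshold. Adaptive gains [4], [5] remove the need to compute a threshold, but do not reveal how large the gain has to be.

Restricted monotonicity also underlies the discrete-time results in [6], [7] and the recent work [8]. The fixed-gain guarantees that we know for general strongly monotone games, including the rates in [9], measure the network by a spectral gap. In other distributed problems, the spectral gap is known to be pessimistic [10], and effective resistances have been used to design gossip weights [11].

*Contribution:* We show that the relevant network parameter is the largest effective resistance $\rho$. Specifically:

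- We prove the conclusion of [3, Th. 1], for the same controller, whenever $c>(\theta_0^2-\mu^2)\rho/(2\mu)$. Our complete threshold is below (1) for every game and graph. With $N$ agents, the required gain drops from order $N^2$ to $N$ on paths, from $N$ to $\log N$ on planar tori, and from $N^{2/3}$ to a constant on three-dimensional tori.
- For every graph, and whenever $\theta_0/\mu$ exceeds an absolute constant, we construct a game with a periodic orbit at a gain of at least $\theta_0^2\rho/(64\mu)$. We also show that the constant $1/2$ in the sufficient condition cannot be lowered in general.
- We transfer both results to double-integrator agents.

The controller and the outline of the Lyapunov argument come from [2]–[4]. The new ingredients are Lemma 3 and the lower-bound constructions.

*Basic notation:* $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ the all-ones vector, $e_i$ a coordinate vector, and $\otimes$ the Kronecker product. The operator $\mathrm{col}$ stacks vectors. We write $A^\dagger$ for the pseudoinverse, $A^{\mathsf H}$ for the conjugate transpose, and $\partial g$ for the Jacobian of $g$. The eigenvalues of a symmetric matrix are $\lambda_1(A)\le\lambda_2(A)\le\cdots$.

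*Operator-theoretic definitions:* For a nonempty closed convex set $S\subseteq\mathbb R^q$, $\mathrm{proj}_S$ is the projection and $\mathrm N_S$ the normal cone. The projection of $\xi$ onto the tangent cone of $S$ at $y$ is $\Pi_S(y,\xi)$. We use the following standard facts.

**Lemma 1** ([12, Th. 6.30], [13]). For $y\in S$, we have $\xi-\Pi_S(y,\xi)\in\mathrm N_S(y)$ and $\|\Pi_S(y,\xi)\|\le\|\xi\|$, and $\Pi_S(y,\xi)=0$ if and only if $\xi\in\mathrm N_S(y)$. If $\mathcal A$ is Lipschitz, then $\dot y=\Pi_S(y,-\mathcal A(y))$ has a unique Carathéodory solution $y:[0,\infty)\to S$ from each point of $S$, which depends continuously on that point. □

## II. Mathematical setup

Each agent $i\in\mathcal I=\{1,\dots,N\}$, $N\ge2$, selects an action $x_i\in\Omega_i\subseteq\mathbb R^{n_i}$. Let $x=\mathrm{col}(x_i)\in\mathbb R^n$ and $\Omega=\prod_i\Omega_i$. Given the actions $x_{-i}$ of the others, agent $i$ minimizes $J_i(x_i,x_{-i})$ subject to

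$$x\in\mathcal X:=\{x\in\Omega\mid g(x)\le0\},\qquad g(x):=\textstyle\sum_ig_i(x_i)\in\mathbb R^m .$$

The setting of [3] is $g_i(x_i)=A_ix_i-b_i$. As in [4], we also allow nonlinear $g_i$.

**Standing Assumption 1.** Each $\Omega_i$ is closed and convex. Each $g_i$ is componentwise convex and twice continuously differentiable. The set $\mathcal X$ is nonempty and satisfies Slater's condition. Each $J_i$ is continuously differentiable, and convex in $x_i$. □

**Standing Assumption 2.** The pseudo-gradient $F=\mathrm{col}(F_i)$, $F_i:=\nabla_{x_i}J_i$, satisfies

$$(x-y)^\top(F(x)-F(y))\ge\mu\|x-y\|^2,\qquad\|F(x)-F(y)\|\le\theta_0\|x-y\|$$

for some $\mu,\theta_0>0$ and all $x,y\in\mathbb R^n$. □

We denote by $\theta\in(0,\theta_0]$ a common Lipschitz constant of the blocks $F_i$. Under these assumptions there is exactly one v-GNE $x^*$ [14, Th. 2.3.3]. It is characterized by the existence of $\lambda^*$ satisfying the Karush–Kuhn–Tucker (KKT) conditions [15, Th. 4.8]

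$$-F(x^*)-\partial g(x^*)^\top\lambda^*\in\mathrm N_\Omega(x^*),\qquad g(x^*)\in\mathrm N_{\mathbb R^m_{\ge0}}(\lambda^*).\tag{2}$$

## III. Distributed generalized equilibrium seeking

The agents communicate over a graph $\mathcal G$ with weighted adjacency matrix $W=[w_{ij}]$, $w_{ij}\ge0$, and Laplacian $L$.

**Standing Assumption 3.** The matrix $W$ is symmetric and $\mathcal G$ is connected. □

Agent $i$ stores an estimate $\boldsymbol x^i=\mathrm{col}((\boldsymbol x^i_j)_{j\in\mathcal I})\in\mathbb R^n$ of the joint action, with $\boldsymbol x^i_i=x_i$. It also stores a multiplier $\lambda_i\in\mathbb R^m_{\ge0}$ and an auxiliary variable $z_i\in\mathbb R^m$.

**Algorithm 1** (from [3], with $g_i(x_i)$ in place of $A_ix_i-b_i$).

$$\begin{aligned}
\dot x_i&=\Pi_{\Omega_i}(x_i,u_i),\\
u_i&=-F_i(\boldsymbol x^i)-\partial g_i(x_i)^\top\lambda_i-c\textstyle\sum_jw_{ij}(x_i-\boldsymbol x^j_i),\\
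\dot{\boldsymbol x}^i_{-i}&=-c\textstyle\sum_jw_{ij}(\boldsymbol x^i_{-i}-\boldsymbol x^j_{-i}),\\
\dot z_i&=\textstyle\sum_jw_{ij}(\lambda_i-\lambda_j),\\
\dot\lambda_i&=\Pi_{\mathbb R^m_{\ge0}}\big(\lambda_i,\;g_i(x_i)-\textstyle\sum_jw_{ij}(z_i-z_j+\lambda_i-\lambda_j)\big).
\end{aligned}$$

Stack the variables into $\boldsymbol\omega=\mathrm{col}(\boldsymbol x,\boldsymbol z,\boldsymbol\lambda)$. Let $\mathcal R\boldsymbol x:=\mathrm{col}(\boldsymbol x^i_i)=x$, $\boldsymbol F(\boldsymbol x):=\mathrm{col}(F_i(\boldsymbol x^i))$, $\boldsymbol g(x):=\mathrm{col}(g_i(x_i))$ and $\boldsymbol L_q:=L\otimes I_q$. On $\Xi:=\{\boldsymbol x\mid\mathcal R\boldsymbol x\in\Omega\}\times\mathbb R^{Nm}\times\mathbb R^{Nm}_{\ge0}$, the closed loop is

$$\dot{\boldsymbol\omega}=\Pi_\Xi(\boldsymbol\omega,-\mathcal A(\boldsymbol\omega)),\qquad
\mathcal A(\boldsymbol\omega):=\begin{bmatrix}\mathcal R^\top(\boldsymbol F(\boldsymbol x)+\partial\boldsymbol g(x)^\top\boldsymbol\lambda)+c\boldsymbol L_n\boldsymbol x\\-\boldsymbol L_m\boldsymbol\lambda\\-\boldsymbol g(x)+\boldsymbol L_m\boldsymbol\lambda+\boldsymbol L_m\boldsymbol z\end{bmatrix}.\tag{3}$$

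For $\boldsymbol y=\mathrm{col}(\boldsymbol y^i)\in\mathbb R^{Nq}$, define the disagreement energy

$$\mathcal D(\boldsymbol y):=\boldsymbol y^\top\boldsymbol L_q\boldsymbol y=\textstyle\sum_{i<j}w_{ij}\|\boldsymbol y^i-\boldsymbol y^j\|^2 .$$

The *effective resistances* of $\mathcal G$ and their maximum are

$$r_{ij}:=(e_i-e_j)^\top L^\dagger(e_i-e_j),\qquad\rho:=\max_{i,j}r_{ij}.$$

For all $f\in\mathbb R^N$ and all $i,j$,

$$(f_i-f_j)^2\le\rho\,\mathcal D(f),\qquad L^\dagger_{ii}\le\rho,\qquad\frac{2}{N\lambda_2(L)}\le\rho\le\frac2{\lambda_2(L)}.\tag{4}$$

The first bound is the Cauchy–Schwarz inequality. The others follow from $\sum_jr_{ij}=NL^\dagger_{ii}+\operatorname{tr}L^\dagger$ and $\|L^\dagger\|=1/\lambda_2(L)\le\operatorname{tr}L^\dagger$.

We first show that the first bound in (4) can be halved on average, with weights that depend on neither $f$ nor $j$.

**Lemma 2.** There is a probability vector $p\in\mathbb R^N$ such that, for all $f\in\mathbb R^N$ and $j\in\mathcal I$,

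$$\textstyle\sum_ip_i(f_i-f_j)^2\le\frac\rho2\,\mathcal D(f).\qquad\square$$

*Proof:* See Appendix A.

The analysis in [2], [3] bounds the gradient error of each agent separately and adds up the $N$ bounds, which produces the factor $1/\lambda_2(L)$. However, the vectors $F(\boldsymbol x^1),\dots,F(\boldsymbol x^N)$ are values of one Lipschitz map. By the classical contraction property of Dirichlet forms, their energy is at most $\theta_0^2\mathcal D(\boldsymbol x)$. The map $\boldsymbol F$ reads each coordinate of these vectors at a single node, and deviations at a single node are controlled by resistances. This leads to the threshold

$$\hat c:=\min\left\{\frac{(\theta_0^2-\mu^2)\,\rho}{2\mu},\ \frac{(\theta_0+\theta)^2}{4\mu\,\lambda_2(L)}\right\}.\tag{5}$$

The first entry is the substantial one. The second ensures that $\hat c\le\underline c-\theta/\lambda_2(L)<\underline c$ in all cases.

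**Lemma 3.** For all $\boldsymbol x\in\mathbb R^{Nn}$,

$$\|\boldsymbol F(\boldsymbol x)-F(\mathcal R\boldsymbol x)\|^2\le4\mu\hat c\,\mathcal D(\boldsymbol x).\qquad\square$$

*Proof:* See Appendix B.

The next lemma replaces [2, Lem. 3].

**Lemma 4.** Let $c>\hat c$ and

$$\delta:=\frac\mu N\cdot\frac{1-\sqrt{\hat c/c}}{1+\mu\rho/c}>0.$$

For all $\boldsymbol x\in\mathbb R^{Nn}$ and $\boldsymbol x'=\mathbf 1\otimes x'$, with $x'\in\mathbb R^n$,

$$(\boldsymbol x-\boldsymbol x')^\top\big(\mathcal R^\top(\boldsymbol F(\boldsymbol x)-\boldsymbol F(\boldsymbol x'))+c\boldsymbol L_n(\boldsymbol x-\boldsymbol x')\big)\ge\delta\|\boldsymbol x-\boldsymbol x'\|^2.\tag{6}$$

*Proof:* See Appendix C.

Our main result follows.

**Theorem 1.** Let $c>\hat c$, with $\hat c$ as in (5). From every point of $\Xi$, system (3) has a unique Carathéodory solution, defined and contained in $\Xi$ for all $t\ge0$. It converges to an equilibrium $\mathrm{col}(\mathbf 1\otimes x^*,\bar{\boldsymbol z},\mathbf 1\otimes\lambda^*)$, where $(x^*,\lambda^*)$ satisfies (2). In particular, the actions converge to the v-GNE. If there are no coupling constraints, then

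$$\|\boldsymbol x(t)-\mathbf 1\otimes x^*\|\le e^{-\delta t}\|\boldsymbol x(0)-\mathbf 1\otimes x^*\|.\qquad\square$$

*Proof:* See Appendix D.

**Remark 1.** The gain $c=2\theta_0^2\rho/\mu$ already gives $\delta\ge\mu/(3N)$, while the modulus in [3, Lem. 4] is at most $\mu/N$ for any gain. Moreover, $r_{ij}$ is at most the sum of the reciprocal weights along any path from $i$ to $j$. With unit weights, the agents can therefore tune $c$ using any upper bound on the diameter in place of $\rho$. □

**Remark 2.** The proof is unchanged if $\boldsymbol L_m$ is replaced by $\boldsymbol L_m^{1/2}$ in the two terms of (3) that couple $\boldsymbol z$ and $\boldsymbol\lambda$. In the variable $\boldsymbol L_m^{1/2}\boldsymbol z$, this gives [4, Alg. 1]. Hence $\hat c$ also replaces $\underline c$ in [4, Th. 2]. □

## IV. The critical gain

We next ask whether any other analysis of Algorithm 1 could do substantially better. Fix $\mathcal G$, $\mu$ and $\theta_0$. Call a gain $c>0$ *insufficient* if $x(t)\not\to x^*$ for some game satisfying Standing Assumptions 1–2 with these constants, and some initial condition. The *critical gain* $c^\star=c^\star(\mathcal G,\mu,\theta_0)$ is the supremum of the insufficient gains, or zero if there are none. It is the best possible threshold in terms of these data.

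**Theorem 2.** The following hold.

i) There is an absolute constant $\kappa_0$ such that, for every connected undirected weighted graph and all $\theta_0\ge\kappa_0\mu$,

$$\frac{\theta_0^2\,\rho}{64\,\mu}\le c^\star\le\frac{\theta_0^2\,\rho}{2\,\mu}.$$

ii) On the $q\times q$ torus with unit weights, $\rho=\Theta(\log N)$, and

$$\frac{\mu\,c^\star}{\theta_0^2\,\rho}\to\frac12\qquad\text{as }\min\{q,\theta_0/\mu\}\to\infty.$$

In both cases, the lower bounds come from periodic orbits in games without active constraints. □

*Proof:* See Appendix E.

**Remark 3.** Since no constraint is active in the counterexamples, Theorem 2 also applies to the Nash equilibrium dynamics obtained by deleting $\boldsymbol z$ and $\boldsymbol\lambda$, which go back to [1]. We do not compute $\kappa_0$, and we do not claim that (5) is optimal for small $\theta_0/\mu$. □

## V. Double-integrator agents

As in [3, §IV], suppose now that $\Omega=\mathbb R^n$ and that the agents obey $\dot x_i=v_i$, $\dot v_i=u_i$. We use the predicted positions $\zeta_i:=x_i+h_iv_i$, with $h_i>0$, of [3], [16].

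**Algorithm 2.** Agent $i$ updates its estimates, $z_i$ and $\lambda_i$ as in Algorithm 1, with $\zeta_i$ in place of $x_i$. It applies $u_i=(\tilde u_i-v_i)/h_i$, where $\tilde u_i$ is the input that Algorithm 1 prescribes for $\zeta_i$.

**Theorem 3.** Let $\Omega=\mathbb R^n$ and $c>\hat c$. For all $h_i>0$ and every initial condition with $\boldsymbol\lambda(0)\ge0$, the closed loop has a unique Carathéodory solution. Along it, $x\to x^*$, $v\to0$, and the controller variables converge as in Theorem 1. Theorem 2 also holds for the critical gain associated with the property $(x,v)\to(x^*,0)$. □

*Proof:* See Appendix F.

## VI. Example: mobile sensor network

Consider a normalized version of the sensor costs in [3, §V],

$$J_i(x)=\|x_i\|^2+d_i^\top x_i+\tfrac1N\textstyle\sum_j\|x_i-x_j\|^2,\qquad x_i,d_i\in\mathbb R^2,$$

with any constraints that satisfy Standing Assumption 1. Here $\mu=2$, $\theta_0=4$ and $\theta^2=16-12/N$. For 100 robots on a path with unit weights, $\lambda_2(L)=4\sin^2(\pi/200)$ and $\rho=99$. Thus $\underline c\approx1.2\cdot10^4$, whereas $\hat c=297$.

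The table gives the order in $N$ of the two thresholds for fixed $\theta_0>\mu$ and unit weights. The underlying graph estimates are standard; see, e.g., [17].

| Graph | $\underline c$ in [3], [4] | $\hat c$ in Theorem 1 |
|---|---|---|
| Path or cycle | $N^2$ | $N$ |
| Planar torus | $N$ | $\log N$ |
| Three-dimensional torus | $N^{2/3}$ | $1$ |
| Complete binary tree | $N$ | $\log N$ |
| Two equal cliques joined by an edge | $N$ | $1$ |
| Complete graph | $1/N$ | $1/N$ |

By Theorem 2, every entry of the last column is optimal when $\theta_0\ge\kappa_0\mu$.

## VII. Conclusion and outlook

For condition numbers above an absolute constant, the worst-case consensus gain needed by the primal-dual controller is of order $\theta_0^2\rho/\mu$ on every undirected network. This holds for both single and double integrators. The exact critical gain of a general graph remains open, as does its analogue for directed networks. It would also be useful to work out the step sizes that Lemma 4 permits in discrete-time schemes based on restricted monotonicity.

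## Appendix

### A. Proof of Lemma 2

We take for $p$ the maximum-variance distribution of the resistance embedding, studied in [18]. The first step is the usual one in proofs of Jung's theorem on enclosing balls.

Let $\varphi_i:=(L^\dagger)^{1/2}e_i$ and $y:=L^{1/2}f$. Then

$$\|\varphi_i-\varphi_j\|^2=r_{ij},\qquad f_i-f_j=(\varphi_i-\varphi_j)^\top y,\qquad\|y\|^2=\mathcal D(f).$$

Let $p$ maximize the variance $\sum_ip_i\|\varphi_i\|^2-\|\sum_ip_i\varphi_i\|^2$ over the probability simplex, and let $V$ be the maximum. A common translation of the $\varphi_i$ changes neither the variance nor the identities above, so we may assume $\sum_ip_i\varphi_i=0$. First-order optimality then gives $\|\varphi_j\|^2\le V$ for all $j$, with equality on the support of $p$.

Let $\eta$ be the largest eigenvalue of $\Sigma:=\sum_ip_i\varphi_i\varphi_i^\top$. It is positive, because $\operatorname{tr}\Sigma=V>0$. We have

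$$\textstyle\sum_ip_i(f_i-f_j)^2=y^\top\Sigma y+(\varphi_j^\top y)^2\le(\eta+V)\,\mathcal D(f).$$

It remains to show that $\eta\le\rho/2-V$. For $i,k$ in the support of $p$, put

$$B_{ik}:=\tfrac12(\rho-r_{ik})=\tfrac\rho2-V+\varphi_i^\top\varphi_k\ge0.$$

Let $\xi$ be a unit eigenvector of $\Sigma$ for $\eta$, and let $a_i:=\varphi_i^\top\xi$. Since $\sum_kp_k\varphi_k=0$,

$$\textstyle\sum_kB_{ik}p_k=\frac\rho2-V,\qquad\sum_kB_{ik}p_ka_k=\eta a_i .$$

Choose $i$ in the support with $|a_i|$ maximal. This maximum is positive, because $\sum_kp_ka_k^2=\eta$. Nonnegativity of $B$ gives $\eta|a_i|\le(\rho/2-V)|a_i|$. ∎

### B. Proof of Lemma 3

Let $\boldsymbol y\in\mathbb R^{Nn}$. Apply Lemma 2, with reference node $j$, to each scalar coordinate of $(\boldsymbol y^i_j)_{i\in\mathcal I}$. Summing over these coordinates and over $j$ gives

$$\textstyle\sum_ip_i\|\boldsymbol y^i-\mathcal R\boldsymbol y\|^2=\sum_j\sum_ip_i\|\boldsymbol y^i_j-\boldsymbol y^j_j\|^2\le\frac\rho2\,\mathcal D(\boldsymbol y).\tag{7}$$

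Let $G:=F-\mu\,\mathrm{Id}$ and $\sigma:=(\theta_0^2-\mu^2)^{1/2}$. Expanding $\|G(x)-G(x')\|^2$ and using Standing Assumption 2 shows that $G$ is $\sigma$-Lipschitz. Set $x=\mathcal R\boldsymbol x$ and $\boldsymbol y^i:=G(\boldsymbol x^i)$. Comparing edge by edge, $\mathcal D(\boldsymbol y)\le\sigma^2\mathcal D(\boldsymbol x)$. Moreover, $\mathcal R\boldsymbol y=\boldsymbol F(\boldsymbol x)-\mu x$. Hence, for every $i$,

$$\|\boldsymbol F(\boldsymbol x)-F(x)\|=\|\mathcal R\boldsymbol y-G(x)\|\le\|\mathcal R\boldsymbol y-\boldsymbol y^i\|+\sigma\|\boldsymbol x^i-\mathcal R\boldsymbol x\|.$$

Average with the weights $p_i$, and use the Cauchy–Schwarz inequality and (7) on both terms. This gives

$$\|\boldsymbol F(\boldsymbol x)-F(x)\|^2\le2\sigma^2\rho\,\mathcal D(\boldsymbol x),$$

which is the claim for the first entry of (5).

For the second entry, let $\bar x:=\frac1N\sum_i\boldsymbol x^i$ and $\boldsymbol d:=\boldsymbol x-\mathbf 1\otimes\bar x$. Then $\|\boldsymbol F(\boldsymbol x)-F(\bar x)\|\le\theta\|\boldsymbol d\|$ and $\|F(\bar x)-F(x)\|\le\theta_0\|\mathcal R\boldsymbol d\|\le\theta_0\|\boldsymbol d\|$. The claim follows from $\|\boldsymbol d\|^2\le\mathcal D(\boldsymbol x)/\lambda_2(L)$. ∎

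### C. Proof of Lemma 4

Let $x=\mathcal R\boldsymbol x$, $a:=\|x-x'\|$ and $b:=\mathcal D(\boldsymbol x)^{1/2}$. The left side of (6) equals

$$(x-x')^\top(F(x)-F(x'))+(x-x')^\top(\boldsymbol F(\boldsymbol x)-F(x))+cb^2 .$$

By Lemma 3, this is at least

$$\mu a^2-2\sqrt{\mu\hat c}\,ab+cb^2\ge\big(1-\sqrt{\hat c/c}\big)(\mu a^2+cb^2).$$

By (4), applied to each coordinate, $\|\boldsymbol x^i-x\|^2\le\rho b^2$ for all $i$. Therefore

$$\|\boldsymbol x-\boldsymbol x'\|^2\le N(a+\sqrt\rho\,b)^2\le N\Big(\frac1\mu+\frac\rho c\Big)(\mu a^2+cb^2).$$

The last two displays imply (6). ∎

### D. Proof of Theorem 1

*Equilibria.* Let $\bar{\boldsymbol x}:=\mathbf 1\otimes x^*$. Let $\mathcal Z$ be the set of equilibria of (3) of the form $\mathrm{col}(\bar{\boldsymbol x},\bar{\boldsymbol z},\mathbf 1\otimes\lambda^*)$. By Lemma 1, a point of this form is an equilibrium exactly when the first condition in (2) holds and

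$$g_i(x_i^*)-(\boldsymbol L_m\bar{\boldsymbol z})_i\in\mathrm N_{\mathbb R^m_{\ge0}}(\lambda^*)\qquad\text{for all }i .$$

Summing over $i$ shows that every point of $\mathcal Z$ satisfies (2). Conversely, given a KKT pair, the equation $\boldsymbol L_m\bar{\boldsymbol z}=\boldsymbol g(x^*)-\frac1N\mathbf 1\otimes g(x^*)$ is solvable, since the blocks on its right side sum to zero. Any solution gives a point of $\mathcal Z$, so $\mathcal Z\ne\varnothing$.

*Dissipation.* Let $\bar{\boldsymbol\omega}\in\mathcal Z$ and $\boldsymbol\omega\in\Xi$. In $(\boldsymbol\omega-\bar{\boldsymbol\omega})^\top(\mathcal A(\boldsymbol\omega)-\mathcal A(\bar{\boldsymbol\omega}))$, the terms containing $\boldsymbol z-\bar{\boldsymbol z}$ cancel. What remains is the left side of (6) with $x'=x^*$, plus $\mathcal D(\boldsymbol\lambda)$, plus

$$\begin{aligned}
&\textstyle\sum_i\lambda_i^\top\big(g_i(x_i^*)-g_i(x_i)-\partial g_i(x_i)(x_i^*-x_i)\big)\\
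&\quad+\textstyle\sum_i\lambda^{*\top}\big(g_i(x_i)-g_i(x_i^*)-\partial g_i(x_i^*)(x_i-x_i^*)\big).
\end{aligned}$$

Both sums are nonnegative by convexity. Along a solution, $-\mathcal A(\boldsymbol\omega)-\dot{\boldsymbol\omega}\in\mathrm N_\Xi(\boldsymbol\omega)$ almost everywhere, while $-\mathcal A(\bar{\boldsymbol\omega})\in\mathrm N_\Xi(\bar{\boldsymbol\omega})$. Monotonicity of the normal cone and Lemma 4 give

$$\frac12\frac{d}{dt}\|\boldsymbol\omega-\bar{\boldsymbol\omega}\|^2\le-\delta\|\boldsymbol x-\bar{\boldsymbol x}\|^2-\mathcal D(\boldsymbol\lambda).\tag{8}$$

*Existence and uniqueness.* Let $B$ be the closed ball with center $\bar{\boldsymbol\omega}$ and radius $\|\boldsymbol\omega(0)-\bar{\boldsymbol\omega}\|+1$. Since $\mathcal A$ is locally Lipschitz, Lemma 1 applies to $\mathcal A\circ\mathrm{proj}_B$. The modified system agrees with (3) on $B$. By (8), no solution of either system starting at $\boldsymbol\omega(0)$ reaches the boundary of $B$. Hence (3) has a unique global solution, which is bounded and Lipschitz in time.

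*Convergence.* The right side of (8) is integrable and uniformly continuous in time. By Barbalat's lemma, $\boldsymbol x(t)\to\bar{\boldsymbol x}$ and $\boldsymbol L_m\boldsymbol\lambda(t)\to0$.

The set $\Lambda$ of limit points of $\boldsymbol\omega(t)$ is nonempty and compact. It is forward invariant by continuous dependence. Along a solution in $\Lambda$, we have $\boldsymbol x=\bar{\boldsymbol x}$ and $\boldsymbol L_m\boldsymbol\lambda=0$, so $\boldsymbol z$ is constant. Thus

$$\boldsymbol\lambda(t)=\max\{0,\ \boldsymbol\lambda(0)+t(\boldsymbol g(x^*)-\boldsymbol L_m\boldsymbol z)\}$$

componentwise. Being bounded, this function is constant after a finite time. Therefore $\Lambda$ contains a point of $\mathcal Z$. By (8), the distance from the original solution to this point is nonincreasing, so it tends to zero.

Without coupling constraints, $\boldsymbol\omega=\boldsymbol x$, and (8) gives the exponential estimate. ∎

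### E. Proof of Theorem 2

The upper bounds follow from Theorem 1. For the lower bounds, take $\Omega=\mathbb R^n$, $g_i\equiv-1$ and $\boldsymbol z=\boldsymbol\lambda=0$. Actions lie in $\mathbb R^2$, which we identify with $\mathbb C$. The imaginary unit is $\iota$, and a bar now denotes conjugation. **All constants in the $O(\cdot)$ terms are absolute.**

*1) A criterion for periodic orbits.* For $s,c>0$, let $\nu:=s/N$ and define the complex symmetric matrix $Z:=\iota s(\iota\nu I+cL)^{-1}$. In terms of real orthonormal eigenvectors $y_k$ of $L$,

$$Z=\mathbf 1\mathbf 1^\top+\sum_{k\ge2}\frac{\iota s}{\iota\nu+c\lambda_k(L)}\,y_ky_k^\top .$$

In particular, $\operatorname{Re}Z_{ii}\ge1$. By (4), for $k\ge2$,

$$\left|\frac{s}{\iota\nu+c\lambda_k(L)}-\frac s{c\lambda_k(L)}\right|\le\frac{s^2}{Nc^2\lambda_k(L)^2}\le\frac{s^2\rho}{2c^2\lambda_k(L)}.$$

Also, $\sum_{k\ge2}|y_{k,i}y_{k,j}|/\lambda_k(L)\le(L^\dagger_{ii}L^\dagger_{jj})^{1/2}\le\rho$. Hence

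$$\Big|Z_{ij}-1-\iota\frac scL^\dagger_{ij}\Big|\le\frac12\Big(\frac{s\rho}c\Big)^2.\tag{9}$$

Let $\mathcal P\subseteq\mathcal I$ be a nonempty set of agents whose costs depend only on the actions in $\mathcal P$. Give every other agent the cost $\frac\mu2|x_i|^2$. Write $F_{\mathcal P}:=\mathrm{col}((F_i)_{i\in\mathcal P})$ and $P^i:=(Z_{ij})_{j\in\mathcal P}$. Suppose that

$$F_{\mathcal P}(e^{\iota\phi}y)=e^{\iota\phi}F_{\mathcal P}(y)\quad\text{for all }y\text{ and real }\phi,\qquad F_i(P^i)=-\iota s\quad\text{for }i\in\mathcal P.\tag{10}$$

Set $\boldsymbol x^i_j(t):=Z_{ij}e^{\iota\nu t}$ for $j\in\mathcal P$, and $\boldsymbol x^i_j:=0$ otherwise. For $j\in\mathcal P$, the vector $\boldsymbol x_j:=(\boldsymbol x^i_j)_{i\in\mathcal I}$ satisfies

$$\dot{\boldsymbol x}_j+cL\boldsymbol x_j=\iota s\,e^{\iota\nu t}e_j=-F_j(\boldsymbol x^j)\,e_j .$$

So this is a solution of Algorithm 1. Since $Z_{jj}\ne0$, the actions do not converge.

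*2) Proof of i).* We first select two agents. Label the nodes so that $r_{12}=\rho$ and $L^\dagger_{11}\ge L^\dagger_{22}$. If $L^\dagger_{12}>0$, then $\rho\le2L^\dagger_{11}$. The first row of $L^\dagger$ sums to zero, so some $j$ has $L^\dagger_{1j}<0$, and $r_{1j}\ge L^\dagger_{11}\ge\rho/2$. In that case, relabel $j$ as 2. In either case,

$$r_{12}\ge\rho/2,\qquad L^\dagger_{12}\le0 .$$

Take $\mathcal P=\{1,2\}$ and

$$s:=\frac{\theta_0}2,\qquad\varepsilon:=\frac{16\mu}{\theta_0},\qquad c:=\frac{s\,r_{12}}\varepsilon=\frac{\theta_0^2r_{12}}{32\mu}\ge\frac{\theta_0^2\rho}{64\mu}.$$

We show that $c$ is insufficient whenever $\varepsilon$ is below an absolute constant.

The numbers $a_1:=L^\dagger_{11}/r_{12}$, $a_2:=L^\dagger_{22}/r_{12}$ and $a_0:=-L^\dagger_{12}/r_{12}$ are nonnegative, and $a_1+a_2+2a_0=1$. Since $s\rho/c\le2\varepsilon$, (9) gives

$$Z_{ii}=1+\iota\varepsilon a_i+O(\varepsilon^2)\quad(i=1,2),\qquad Z_{12}=1-\iota\varepsilon a_0+O(\varepsilon^2).\tag{11}$$

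Next we build a convex function with prescribed gradients at $P^1=(Z_{11},Z_{12})$ and $P^2=(Z_{12},Z_{22})$. Let $\gamma:=-\frac15+\frac\iota4$ and

$$\xi:=\varepsilon\gamma\,(\bar Z_{12},-\bar Z_{11})+\varepsilon^2\frac{P^1}{\|P^1\|^2},\qquad Q:=P^1-\xi .$$

Then $\xi^{\mathsf H}P^1=\varepsilon^2$ exactly. Using (11) and $2|\gamma|^2=0.205$,

$$\begin{aligned}
\xi^{\mathsf H}Q&=\varepsilon^2-\|\xi\|^2=0.795\,\varepsilon^2+O(\varepsilon^3),\\
\xi^{\mathsf H}P^2&=\varepsilon\bar\gamma(Z_{12}^2-Z_{11}Z_{22})+\varepsilon^2+O(\varepsilon^3)=\big(\tfrac34+\tfrac\iota5\big)\varepsilon^2+O(\varepsilon^3).
\end{aligned}$$

The first quantity is real, and $|\frac34+\frac\iota5|<0.78$. So $|\xi^{\mathsf H}P^2|\le\xi^{\mathsf H}Q$ for small $\varepsilon$.

Let $C\subset\mathbb C^2$ be the convex hull of the two circles $\{e^{\iota\phi}Q\}$ and $\{e^{\iota\phi}P^2\}$, $\phi\in\mathbb R$. It is compact and invariant under multiplication by $e^{\iota\phi}$. The last inequality gives $\operatorname{Re}\xi^{\mathsf H}(y-Q)\le0$ for all $y\in C$, that is, $\mathrm{proj}_C(P^1)=Q$.

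The function $\psi:=\frac12\mathrm{dist}(\cdot,C)^2$ is convex and continuously differentiable, with $\nabla\psi=\mathrm{Id}-\mathrm{proj}_C$, and $2\nabla\psi-\mathrm{Id}$ is nonexpansive [12]. Its gradient commutes with multiplication by $e^{\iota\phi}$, and

$$\nabla\psi(P^1)=\xi,\qquad\nabla\psi(P^2)=0 .$$

We now define the game. Let $\alpha:=\frac1{50}$, $\beta:=\frac75$ and

$$M:=\begin{bmatrix}\alpha&M_{12}\\M_{21}&\alpha\end{bmatrix},\qquad
M_{12}:=-\frac{\iota+\alpha Z_{11}+\beta\xi_1}{Z_{12}},\qquad M_{21}:=-\frac{\iota+\alpha Z_{22}}{Z_{12}} .$$

For $\{i,j\}=\{1,2\}$, let

$$J_i:=s\big(\tfrac\alpha2|x_i|^2+\operatorname{Re}(\bar x_iM_{ij}x_j)+\beta\psi(x_1,x_2)\big).$$

These costs satisfy Standing Assumption 1, and $F_{\mathcal P}=s(M+\beta\nabla\psi)$. The choice of $M_{12}$ and $M_{21}$ makes (10) hold exactly. It remains to check Standing Assumption 2 for $F_{\mathcal P}$, since the other agents are decoupled and satisfy it.

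By (11) and $\xi_1=\varepsilon\gamma+O(\varepsilon^2)$,

$$\begin{aligned}
M_{12}&=-\iota-\alpha+\varepsilon a_0-\iota\alpha\varepsilon(a_1+a_0)-\beta\varepsilon\gamma+O(\varepsilon^2),\\
M_{21}&=-\iota-\alpha+\varepsilon a_0-\iota\alpha\varepsilon(a_2+a_0)+O(\varepsilon^2).
\end{aligned}$$

Thus $\frac12(M_{12}+\bar M_{21})$ has real part $-\alpha+\varepsilon(a_0+\beta/10)+O(\varepsilon^2)$ and imaginary part $O(\varepsilon)$. Because $\alpha$ is a fixed positive constant, the imaginary part changes the modulus only by $O(\varepsilon^2)$. The smallest eigenvalue of $\frac12(M+M^{\mathsf H})$ is therefore

$$\alpha-\tfrac12|M_{12}+\bar M_{21}|=\varepsilon(a_0+0.14)+O(\varepsilon^2),$$

which is at least $\varepsilon/8$ for small $\varepsilon$. Since $\nabla\psi$ is monotone, $F_{\mathcal P}$ is strongly monotone with constant $s\varepsilon/8=\mu$.

Finally, write

$$M+\beta\nabla\psi=\big(M+\tfrac\beta2I\big)+\tfrac\beta2(2\nabla\psi-\mathrm{Id}).$$

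Up to $O(\varepsilon)$, the matrix $M+\frac\beta2I$ is the normal matrix with eigenvectors $(1,1)$, $(1,-1)$ and eigenvalues $0.7-\iota$, $0.74+\iota$. Both have modulus below $1.25$. Hence $F_{\mathcal P}$ has Lipschitz constant at most $s(1.95+O(\varepsilon))$, which is at most $2s=\theta_0$ for small $\varepsilon$.

All smallness requirements on $\varepsilon=16\mu/\theta_0$ are independent of the graph. This proves i).

*3) Proof of ii).* Let $N=q^2$, with $q\ge3$. The Laplacian of the torus is diagonalized by the Fourier basis. Its eigenvalues are

$$\tau_k=4\sin^2(\pi k_1/q)+4\sin^2(\pi k_2/q),\qquad k\in\mathbb Z^2\cap(-q/2,q/2]^2,$$

and $16\|k\|^2\le N\tau_k\le4\pi^2\|k\|^2$. So all diagonal entries of $L^\dagger$ equal

$$\ell:=\textstyle\sum_{k\ne0}(N\tau_k)^{-1}=\Theta(\log N).$$

In the formula $L^\dagger_{ij}=\int_0^\infty([e^{-tL}]_{ij}-\frac1N)\,dt$, the integrand is at least $-1/N$, because $e^{-tL}$ has nonnegative entries. Its modulus is at most $\frac1N\sum_{k\ne0}e^{-t\tau_k}$. Splitting the integral at $t=N$ gives

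$$L^\dagger_{ij}\ge-1-\sum_{k\ne0}\frac{e^{-16\|k\|^2}}{16\|k\|^2}\ge-2 .$$

Some off-diagonal entry of $L^\dagger$ is negative, so $2\ell\le\rho\le2\ell+4$. Hence $\rho=\Theta(\log N)$ and $\ell/\rho\to1/2$.

Define

$$K:=\tfrac2{N-1}(\mathbf 1\mathbf 1^\top-I)-\tfrac14W .$$

This matrix is real, symmetric and translation invariant. It has zero diagonal, $K\mathbf 1=\mathbf 1$, and absolute row sums at most 3. On $\mathbf 1^\perp$ it equals $-\frac2{N-1}I-\frac14W$, so $\|K\|\le1+\frac2{N-1}$. From $W=4I-L$ we obtain

$$[KL^\dagger]_{ii}=-\chi\ell,\qquad\chi:=1+\frac2{N-1}-\frac{N-1}{4N\ell},$$

and $\chi\to1$ as $q\to\infty$.

Fix $\eta\in(0,1)$, and set

$$s:=\eta\theta_0,\qquad\varepsilon:=\frac\mu{\eta s},\qquad c:=\frac{s\ell}\varepsilon=\eta^3\,\frac{\theta_0^2\ell}\mu .$$

By translation invariance, $Z_{ii}$ and $[KZ]_{ii}$ do not depend on $i$. By (9), for large $q$,

$$Z_{ii}=1+\iota\varepsilon+O(\varepsilon^2),\qquad[KZ]_{ii}=1-\iota\chi\varepsilon+O(\varepsilon^2).$$

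Consider the equation $\alpha Z_{ii}-\iota\beta[KZ]_{ii}=-\iota$ in the real unknowns $\alpha,\beta$. Its real and imaginary parts form a linear system, which is nonsingular for small $\varepsilon$. The solution satisfies

$$\alpha=\chi\varepsilon+O(\varepsilon^2),\qquad\beta=1+O(\varepsilon^2).$$

Take $\mathcal P=\mathcal I$ and

$$J_i:=s\big(\tfrac\alpha2|x_i|^2-\operatorname{Re}(\iota\beta\,\bar x_i[Kx]_i)\big).$$

Since $K_{ii}=0$, we have $F(x)=s(\alpha I-\iota\beta K)x$, and (10) holds. The matrix $\iota K$ is skew-Hermitian. So $F$ is strongly monotone with constant $s\alpha=\mu(\chi+O(\varepsilon))/\eta$, and Lipschitz with constant $\eta\theta_0(\|K\|+O(\varepsilon))$.

Once $q$ and $\theta_0/\mu$ exceed a bound that depends only on $\eta$, these constants are at least $\mu$ and at most $\theta_0$, respectively. Then $c$ is insufficient, and so $\liminf\mu c^\star/(\theta_0^2\rho)\ge\eta^3/2$. Letting $\eta\to1$ completes the proof. ∎

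### F. Proof of Theorem 3

The change of variables $(x_i,v_i)\mapsto(x_i,\zeta_i)$ is invertible, and gives

$$\dot\zeta_i=\tilde u_i,\qquad h_i\dot x_i=\zeta_i-x_i .$$

Thus $\zeta$ and the controller variables obey (3), and Theorem 1 applies to them. Each $x_i$ is the output of a stable first-order filter with unit static gain, driven by $\zeta_i\to x_i^*$. Hence $x_i\to x_i^*$ and $v_i=(\zeta_i-x_i)/h_i\to0$.

Conversely, $(x,v)\to(x^*,0)$ implies $\zeta\to x^*$. The periodic orbits of Appendix E have $\Omega=\mathbb R^n$, so they are also counterexamples for Algorithm 2. ∎
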